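# A short proof of the discrepancy bound for a hybrid-Monte Carlo sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed sequence is obtained by padding a deterministic sequence with independent, uniformly distributed coordinates. The main theorem of Ökten, Tuffin and Burago states that, for fixed $\varepsilon>0$ and sufficiently large $N$, padding a low-discrepancy sequence raises the star-discrepancy of its first $N$ points by less than $\varepsilon$, with probability at least $1-2e^{-2\varepsilon^2N}$. We will prove this by rounding to a grid and estimating a single binomial probability. No limit theorem or concentration inequality is quoted. The proof applies to every deterministic sequence, and it gives an explicit sufficient condition on $N$.

*Key words:* Mixed sequence, Star-discrepancy, Binomial distribution

---

## 1 Introduction

An integrand in high dimensions often depends mostly on a few of its variables. It is then natural to sample these variables with a low-discrepancy sequence and the others at random, as was done by Spanier [1] and Ökten [2]. To be precise, let $1\le d<s$, let $q^{(k)}$, $k\ge1$, be fixed points of $[0,1]^d$, and let $X^{(k)}$, $k\ge 1$, be independent and uniformly distributed on $(0,1)^{s-d}$. The points $x^{(k)}=(q^{(k)},X^{(k)})$ form a *mixed sequence*, which is used in the approximation

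$$\int_{[0,1]^s}f(x)\,dx\approx\frac1N\sum_{k=1}^Nf(x^{(k)}).$$

For $f$ of bounded variation in the sense of Hardy and Krause, the Koksma-Hlawka inequality controls the error through the star-discrepancy

$$D_N^*(x^{(k)})=\sup_{\alpha\in[0,1]^s}\left|\frac1N\sum_{k=1}^N1_{[0,\alpha)}(x^{(k)})-V(\alpha)\right|.$$

Here $[0,\alpha)=\prod_i[0,\alpha_i)$ and $V(\alpha)=\prod_i\alpha_i$. The same definition in dimension $d$ gives $D_N^*(q^{(k)})$.

The main theorem of Ökten, Tuffin and Burago [3, Theorem 5] compares the two discrepancies. It states that if $q^{(k)}$ is a low-discrepancy sequence and $\varepsilon>0$, then for sufficiently large $N$

$$P\left(D_N^*(x^{(k)})-D_N^*(q^{(k)})<\varepsilon\right)\ge1-2e^{-2\varepsilon^2N}.\tag{1}$$

Their argument derives a uniform strong law from the Glivenko-Cantelli theorem, passes to expectations by dominated convergence, and finishes with McDiarmid's inequality. That inequality is applied with deviation $\varepsilon/2$, so the argument as written leads to $1-2e^{-\varepsilon^2N/2}$ rather than (1).

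The closest work to ours, and the simplest earlier argument we know, is due to Gnewuch [4]. He replaces the supremum over $\alpha$ by a maximum over a finite set, called an $\varepsilon/2$-cover, and applies Hoeffding's inequality at each of its points. For every $N$ this gives the lower bound $1-2Ce^{-\varepsilon^2N/2}$, where $C$ is the size of the cover. Aistleitner and Hofer [5] later used an interval partitioning technique to obtain almost optimal probabilistic bounds on the size of $D_N^*(x^{(k)})$.

Dividing $\varepsilon$ differently in the arguments of [3] or [4] does not produce (1). Both spend a part $\eta>0$ of $\varepsilon$ on an approximation error, and are left with a bound on the failure probability that is at least $2e^{-2(\varepsilon-\eta)^2N}$.

We will keep the reduction to finitely many boxes from [4], and then work directly with the number of points in a box, which is binomial. One integration bounds its probabilities with an exponent strictly better than the one in (1). Any polynomial factor in $N$ is therefore harmless, so we can take the plain grid of mesh $1/N$ and add up the probabilities of all bad counts in all its boxes. This dispenses with both the limit theorems and the concentration inequalities, and it gives (1) as stated. The proof is in Section 2, and Section 3 concludes.

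## 2 Bounding the discrepancy of the mixed sequence

For $\alpha\in[0,1]^s$ write $\alpha=(\alpha',\alpha'')$, where $\alpha'$ has $d$ components, and put

$$S(\alpha)=\sum_{k=1}^N1_{[0,\alpha)}(x^{(k)}),\qquad A(\alpha')=\sum_{k=1}^N1_{[0,\alpha')}(q^{(k)}).$$

Only the indices with $q^{(k)}\in[0,\alpha')$ can contribute to $S(\alpha)$, and they do so independently, each with probability $V(\alpha'')$. Hence $S(\alpha)$ is binomial, with $A(\alpha')\le N$ trials and success probability $V(\alpha'')$.

Let $\Gamma=\{0,\frac1N,\frac2N,\dots,1\}^s$ and

$$M=\max_{\gamma\in\Gamma}\left|S(\gamma)-E[S(\gamma)]\right|.$$

Our first lemma combines the centering used in [3, Lemma 1] with the usual rounding argument of discrepancy theory (see, for instance, [4,6]).

**Lemma 1** *For every realization of the mixed sequence,*

$$D_N^*(x^{(k)})-D_N^*(q^{(k)})\le\frac{M+s}{N}.$$

**Proof.** For $\gamma\in\Gamma$ we have

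$$|E[S(\gamma)]-NV(\gamma)|=V(\gamma'')\,|A(\gamma')-NV(\gamma')|\le ND_N^*(q^{(k)}),$$

and so $|S(\gamma)-NV(\gamma)|\le K:=M+ND_N^*(q^{(k)})$.

Given $\alpha\in[0,1]^s$, round its components down and up to obtain $\beta,\gamma\in\Gamma$ with $\beta\le\alpha\le\gamma$. Changing one component at a time shows that $V(\gamma)-V(\beta)\le s/N$. Since $S$ and $V$ are nondecreasing in each component,

$$-K-s\le S(\beta)-NV(\gamma)\le S(\alpha)-NV(\alpha)\le S(\gamma)-NV(\beta)\le K+s.$$

Thus $ND_N^*(x^{(k)})\le K+s$. ■

To bound $M$ we need a binomial estimate with the exponent

$$\varphi(\lambda)=2\lambda^2+\tfrac49\lambda^4.$$

This exponent is classical: see Krafft [7], and Topsøe [8] for the corresponding refinements of Pinsker's inequality. The proof below starts, as in the method of types [9, Chapter 11], by comparing the true success probability with the observed frequency.

**Lemma 2** *Let $S$ be binomial with $A\le N$ trials and success probability $p$. Then for any $\lambda>0$*

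$$P(|S-Ap|\ge\lambda N)\le(N+1)e^{-N\varphi(\lambda)}.$$

**Proof.** We may assume $A\ge1$ and $0<p<1$, since otherwise $S=Ap$ almost surely. As $S$ takes at most $N+1$ values, it suffices to show that $P(S=j)\le e^{-N\varphi(\lambda)}$ for each $j\in\{0,\dots,A\}$ with $|j-Ap|\ge\lambda N$. Put

$$b(t)=\binom Ajt^j(1-t)^{A-j},\qquad r=\frac jA,\qquad\delta=r-p.$$

Then $P(S=j)=b(p)$. Also $0<b(r)\le1$, because $b(r)$ is the probability of $j$ successes when the success probability is $r$. Therefore

$$-\log b(p)\ge\log b(r)-\log b(p)=\int_p^r\frac{A(r-t)}{t(1-t)}\,dt.$$

This includes the cases $r=0$ and $r=1$, since $\log b$ is continuous at $r$. For $0<t<1$,

$$\frac1{t(1-t)}=\frac4{1-(2t-1)^2}\ge4+4(2t-1)^2.$$

Substituting $t=r-\delta y$ and writing $c=2r-1$, we get, for either sign of $\delta$,

$$\begin{aligned}
-\log b(p)&\ge A\delta^2\int_0^1y\left(4+4(c-2\delta y)^2\right)dy\\
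&=A\delta^2\left(2+\tfrac49\delta^2+2\left(c-\tfrac43\delta\right)^2\right).
\end{aligned}$$

Now $A|\delta|\ge\lambda N$ and $A\le N$, so $|\delta|\ge\lambda$ and $A\delta^2\ge\lambda^2N$. The last expression is therefore at least $N\varphi(\lambda)$. ■

The theorem follows by summing over the grid.

**Theorem 3** *Let $x^{(k)}=(q^{(k)},X^{(k)})$ be an $s$-dimensional mixed sequence with arbitrary deterministic part $q^{(k)}$, and let $\varepsilon>0$. For every $N>s/\varepsilon$,*

$$P\left(D_N^*(x^{(k)})-D_N^*(q^{(k)})\ge\varepsilon\right)\le(N+1)^{s+1}e^{-N\varphi(\varepsilon-s/N)}.\tag{2}$$

*In particular, there is an $N_0$, depending only on $s$ and $\varepsilon$, such that for all $N\ge N_0$*

$$P\left(D_N^*(x^{(k)})-D_N^*(q^{(k)})<\varepsilon\right)\ge1-2e^{-2\varepsilon^2N}.$$

**Proof.** Put $\lambda=\varepsilon-s/N>0$. By Lemma 1, the event in (2) implies $M\ge\lambda N$. Applying Lemma 2 at each of the $(N+1)^s$ points of $\Gamma$ and adding gives (2).

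As $N\to\infty$, the logarithm of the right-hand side of (2), divided by $N$, tends to $-\varphi(\varepsilon)<-2\varepsilon^2$. That side depends only on $s$, $\varepsilon$ and $N$, so it is less than $e^{-2\varepsilon^2N}$ for all $N\ge N_0(s,\varepsilon)$. ■

This completes the proof of (1). The bound (2) also shows which values of $N$ are large enough.

**Corollary 4** *For any mixed sequence and any $\varepsilon>0$, inequality (1) holds whenever*

$$\tfrac49\varepsilon^4N\ge(s+1)\log(N+1)+6s.\tag{3}$$

*In particular, if $0<a<1/2$ and $N$ is sufficiently large in terms of $s$ and $a$, then*

$$P\left(D_N^*(x^{(k)})<D_N^*(q^{(k)})+N^{-a/2}\right)\ge1-2e^{-2N^{1-a}}.\tag{4}$$

**Proof.** Discrepancies lie in $[0,1]$, so we may assume $\varepsilon\le1$. Then (3) gives $N>s/\varepsilon$. Since $\varphi'\le6$ on $[0,1]$, it also gives

$$N\varphi(\varepsilon-s/N)\ge N\varphi(\varepsilon)-6s\ge2\varepsilon^2N+(s+1)\log(N+1),$$

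and (1) follows from (2). For $\varepsilon=N^{-a/2}$ we have $\varepsilon^4N=N^{1-2a}$, so (3) holds for large $N$ when $a<1/2$. ■

**Remark 5** *In [3, Corollary 6] the substitution $\varepsilon=N^{-a/2}$ is made for all $0<a<1$. A theorem for fixed $\varepsilon$ does not by itself justify this, because $N_0$ depends on $\varepsilon$. Corollary 4 justifies it for $a<1/2$. We make no claim about (4) for $1/2\le a<1$.*

## 3 Conclusions

We proved the discrepancy theorem of Ökten, Tuffin and Burago, with its stated constants, from a rounding argument and one elementary integral. Both ingredients are classical. The point of combining them is that the fourth-order term in the binomial exponent pays for the rounding error and for both union bounds. The resulting proof needs no assumption on the distribution of the deterministic points, and condition (3) makes the required sample size explicit.
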